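\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kseq}{\kappa_{\rm seq}}
\newcommand{\Tab}{{\rm Tab}}

\title{The Size of Shallow Circuits that Find\\ a Small Motif in a Random Graph}
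\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be a graph (a `motif') with $k=n^{o(1)}$ vertices and maximum density at most $(1-\eps)\log n/\log(1/q)$. The random graph $G(n,q)$ then contains many copies of $H$, and planting one more cannot be detected. We ask how hard it is to find a copy, and we answer the question for Boolean circuits of small depth.

For every such $H$ and $q$ we define an explicit exponent $\kappa$. A circuit of size $S$ and depth $o(\log n/\log(k\log n))$ finds $H$ with probability at most $S\,n^{-\kappa+o(k)}$. Conversely, for each $\delta>0$, circuits of constant depth and size $n^{\kappa+\delta k+O(1)}$ find $H$ with high probability. The optimal strategy is the same for all motifs: discard candidate vertices until hardly any copies are left, and then run a dynamic program. The lower bound uses the supermodularity of relative entropy to extract such a strategy from an arbitrary circuit.

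Two algorithmic thresholds for these circuits follow. For constant $q$ and $k=O(\log n)$, the threshold is set by the degeneracy of $H$. A random $r$-regular motif with $k\to\infty$ appears at $q=n^{-2/r+o(1)}$, but finding it takes size $n^{\Omega(k)}$ until $q=n^{-1/(r-1)+o(1)}$. For motifs with $n^{o(1)}$ vertices that are dense enough to be detected, we also determine the size exponent of detection, up to a small change of $\log(1/q)$ and an additive constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Searching a network for a prescribed pattern is a basic step in the analysis of motifs. Exhaustive search for a pattern with $k$ vertices in a network with $n$ vertices takes about $n^k$ steps, which is out of reach even for modest $k$. Some patterns can be handled much faster. One would like to read off from the pattern how much faster.

Javadi and Montanari \cite{JM} raised this issue in the following model. Let $H=H_n$ be a graph with vertex set $V$, $|V|=k\ge 2$, and let $q=q_n\in(0,1)$. Under $\prob_0$ we observe $G\sim G(n,q)$. Under $\prob_1$ we observe the union of $G(n,q)$ and a uniformly placed copy of $H$. Write $e(U)$ for the number of edges of $H$ inside $U\subseteq V$, and set
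\begin{align}
\alpha=\frac{\log(1/q)}{\log n}\,,\qquad d(H)=\max_{\emptyset\ne U\subseteq V}\frac{e(U)}{|U|}\,.
\end{align}
For constant $q$ and $k=n^{o(1)}$, they proved that the two laws become distinguishable when $\alpha\,d(H)$ crosses $1$. They showed that a spectral test succeeds when the top eigenvalue of $H$ is a large multiple of $\sqrt n$, and that a semidefinite relaxation has a threshold of at least this order. They asked which features of the motif govern the statistical and the computational limits.

There is a computational problem on each side of their threshold.
\begin{itemize}
\item If $\alpha\,d(H)<1$, copies of $H$ occur by chance, and the planted one is no different from the others. What does it cost to find \emph{some} copy?
\item If $\alpha\,d(H)>1$, the motif does not occur by chance. What does it cost to detect that it was planted?
\end{itemize}
The first question is the main subject of this paper. For cliques in $G(n,1/2)$ it is a problem of Karp \cite{Karp}. Its difficulty is that there are many solutions, and an algorithm may aim for whichever ones it finds convenient.

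Superpolynomial lower bounds against all algorithms are beyond present techniques, so we work with a class for which unconditional bounds can be proved.

\begin{definition}\label{def:circuit}
A \emph{circuit} reads the adjacency matrix of $G$ and consists of NOT gates and of AND and OR gates with unbounded fan-in. It may depend on $n$, $q$ and $H$ in any way. Its \emph{size} is $n^2$ plus its number of wires. A sequence of circuits is \emph{shallow} if its depth $D\ge1$ satisfies
\[
D\,\log(k\log n)=o(\log n)\,.
\]
A circuit \emph{finds $H$} in $G$ if it outputs, in binary, an injective map $V\to[n]$ that sends edges of $H$ to edges of $G$.
\end{definition}

We assume throughout that $k=n^{o(1)}$, so every constant depth is shallow. Our results are as follows.
\begin{enumerate}
\item Section \ref{sec:exponent} treats all motifs with $\alpha\,d(H)\le1-\eps$. We give a formula for an exponent $\kappa$ such that, when $k\to\infty$, the smallest shallow circuits that find $H$ have size $n^{\kappa+o(k)}$. For bounded $k$ the exponent is $\kappa$ up to an absolute additive constant.
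\item Section \ref{sec:features} derives two thresholds from the formula. For constant $q$ and $k=O(\log n)$, size $n^{\Omega(\log n)}$ becomes necessary when the degeneracy of $H$ passes $1/\alpha$. For a random $r$-regular motif of growing size, $n^{\Omega(k)}$ becomes necessary when $\alpha$ passes $1/(r-1)$, although copies exist up to $\alpha=2/r$.
\item Section \ref{sec:detect} treats all motifs with $\alpha\,d(H)\ge 1+\eps$. We give upper and lower bounds on the size exponent of shallow circuits that detect the planting. They agree up to an arbitrarily small relative change of $\alpha$ and of the exponent, and an additive constant.
\end{enumerate}
These results concern shallow circuits only. The error $o(k)$ makes the first one sharp when $\kappa$ is of order $k$. It says less about large motifs for which $\kappa$ is much smaller than $k$.

\subsection{Related work}

Detection of a general planted subgraph has been studied further by Elimelech and Huleihel \cite{EH} and by Yu, Zadik and Zhang \cite{YZZ}, and recovery by Huleihel \cite{Hul}. Their computational lower bounds are for low-degree polynomials, and they concern the planted copy. They do not address finding a copy that occurs by chance.

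The closest work is on the average-case circuit complexity of subgraph isomorphism. Rossman \cite{Ros08,RosThesis} proved that, for fixed $k$, constant-depth circuits need size $n^{k/4}$ to decide whether a random graph at the appearance threshold has a $k$-clique. Amano \cite{Amano} gave a nearly matching circuit. Li, Razborov and Rossman \cite{LRR} treated the colored problem for every fixed pattern at its threshold, and determined the exponent within a factor of two in terms of `union sequences.' Rosenthal \cite{Rosenthal} removed that factor. Chen and Flum \cite{CF} showed that constant-depth circuits of polynomial size do not notice a planted clique in $G(n,1/2)$. All these results are about decision problems. Where copies abound the decision problem is trivial, so they give no lower bound for search.

We take several ideas from this literature. Our `plans' are a variant of union sequences. The step that splits a circuit into binary gates, and reads a union sequence off the way the gates react to a planted copy, is Rossman's. Chukhin \cite{Chukhin} has recently combined it with monomials and discrete derivatives, which we also use. Our Theorem \ref{thm:detect} adapts this method to growing motifs and arbitrary densities. Evaluating joins in constant depth by hashing is due to Rosenthal, and we give a version that works for growing $k$. The main new ingredient is the entropy argument in the proof of Theorem \ref{thm:lower}, which controls the choice that a circuit makes among many solutions. Example \ref{ex:claw} shows that examining one subgraph at a time cannot replace it.

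Lower bounds for search problems with many solutions usually rest on the overlap gap property. Gamarnik, Jagannath and Wein \cite{GJW} used it against small-depth circuits for spin glasses and independent sets. Huang and Sellke \cite{HS} used it against polynomials of degree $o(\log^2n)$ for Karp's problem. These arguments treat specific problems and do not give exact size exponents. Rossman \cite{RosThesis} discussed a version of Karp's problem with fixed $k$ and analyzed the repeated greedy algorithm for it. The exponent $1/(r-1)$ appears in the embedding theorem of Conlon, Ferber, Nenadov and \v{S}kori\'c \cite{CFNS}. Degeneracy also plays a role in the subgraph query problem \cite{ABHM}, where the cost is the number of edge queries. We know of no earlier result that gives the size exponent of search for general motifs away from the threshold.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\log_n x=\log x/\log n$. For $b\in\mathbb{R}^V$ and $U\subseteq V$ we let $b(U)=\sum_{v\in U}b_v$. The indicator vector of a set $I$ is $\one_I$, and $\oplus$ is addition modulo two. Limits are taken as $n\to\infty$, and inequalities are asserted for all large $n$. The letter $C$ denotes absolute constants. Define
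\begin{align}
\Delta(U)=|U|-\alpha\,e(U)\,,\qquad \Delta^*(U)=\min_{U\subseteq U'\subseteq V}\Delta(U')\,.
\end{align}
The expected number of labeled copies of the induced subgraph $H[U]$ in $G(n,q)$ is about $n^{\Delta(U)}$. The function $\Delta$ is submodular, that is, $\Delta(A)+\Delta(B)\ge\Delta(A\cup B)+\Delta(A\cap B)$. It is nonnegative exactly when $\alpha\,d(H)\le1$. The \emph{degeneracy} of $H$ is the largest minimum degree of a subgraph of $H$. It is also the least $m$ such that, in some ordering of $V$, each vertex has at most $m$ earlier neighbors.

\section{Computational limits on finding a motif}

\subsection{The search exponent}
\label{sec:exponent}

A dynamic program lists the copies of small pieces of $H$ and combines the lists two at a time.

\begin{definition}
A \emph{join} is a pair $J=(A,B)$ of subsets of $V$, neither containing the other. Its \emph{parts} are $A$ and $B$, and its \emph{support} is $V(J)=A\cup B$. We set
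\[
e(J)=e(A)+e(B)-e(A\cap B)\,,\qquad \Delta(J)=|V(J)|-\alpha\,e(J)\,.
\]
A \emph{plan} for a nonempty set $U\subseteq V$ is a set $\cT$ of joins with distinct supports, all contained in $U$, such that $U$ and every part of a join in $\cT$ is either a singleton or the support of a join in $\cT$.
\end{definition}

The number $e(J)$ counts the edges that lie inside $A$ or inside $B$, so $\Delta(J)\ge\Delta(V(J))$. Combining the lists for $A$ and $B$ produces about $n^{\Delta(J)}$ entries, before the remaining edges are checked.

If one copy is all we want, we can shorten the lists by allowing only $n^{1-b_v}$ candidates for each vertex $v$. This lowers the exponent of a join by $b(V(J))$. For a copy of $H$ to survive, no subgraph should become rare.

\begin{definition}
Suppose that $\alpha\,d(H)\le 1$, and let
\[
\cB=\big\{b\in[0,\infty)^V:\; b(U)\le\Delta(U)\ \text{ for all } U\subseteq V\big\}\,.
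\]
The \emph{search exponent} of $H$ is
\begin{align}\label{eq:kappa}
\kappa=\kappa(H,\alpha)=\min_{b\in\cB}\ \min_{\cT}\ \max_{J\in\cT}\ \big[\Delta(J)-b(V(J))\big]\,,
\end{align}
where $\cT$ ranges over the plans for $V$.
\end{definition}

Note that $\cB\subseteq[0,1]^V$ and $0\le\kappa\le k$. Our main theorem says that no shallow circuit improves on this strategy.

\begin{theorem}\label{thm:lower}
Let $k=n^{o(1)}$ and $\alpha\,d(H)\le1$. Every shallow sequence of circuits $\cA$, of size $S$, satisfies
\[
\prob_0\big(\cA\text{ finds }H\big)\le S\,n^{-\kappa+o(k)}\,.
\]
\end{theorem}

The next theorem shows that the strategy can be carried out in constant depth.

\begin{theorem}\label{thm:upper}
Fix $\eps,\delta\in(0,1)$. Let $k=n^{o(1)}$ and $\alpha\,d(H)\le1-\eps$. There are circuits of size at most $n^{\kappa+\delta k+C}$, with depth bounded in terms of $\delta$ alone, that find $H$ with probability $1-o(1)$ under $\prob_0$.
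\end{theorem}

If $k\to\infty$, we can let $\delta$ decrease slowly and obtain shallow circuits of size $n^{\kappa+o(k)}$. If $k$ is bounded, the choice $\delta=1/k$ places the exponent between $\kappa-o(1)$ and $\kappa+C+1$.

\begin{remark}\label{rem:tv}
When $\alpha\,d(H)\le1-\eps$, both theorems hold under $\prob_1$ as well, with $o(1)$ added to the bound in Theorem \ref{thm:lower}. Indeed, let $\varphi,\varphi'$ be two independent placements of $H$, and let $U=\{v:\varphi'(v)\in\varphi(V)\}$. The two copies share at most $e(U)$ edges, and a given set $U$ occurs with probability at most $(k/n)^{|U|}$. Hence
\[
\E_0\Big(\frac{{\rm d}\prob_1}{{\rm d}\prob_0}\Big)^2\le\sum_{U\subseteq V}(k/n)^{|U|}q^{-e(U)}\le(1+kn^{-\eps})^k\to1\,,
\]
and $\|\prob_1-\prob_0\|_{\rm TV}\to0$. This is the second moment argument of \cite{JM}.
\end{remark}

\begin{remark}
Here is the idea behind Theorem \ref{thm:lower}. We plant a copy and condition on the rare event that the circuit outputs this very copy. Let $h(U)$ be the relative entropy, in base $n$, that the conditioning creates on the planted vertices in $U$. We show that the circuit must follow a plan, and that $h(V(J))\ge\Delta(J)-\log_nS$ for its joins, up to small errors. For a circuit that usually succeeds we also show that $h\le\Delta$, again up to small errors. Now $h$ is supermodular and $\Delta$ is submodular. As in Frank's sandwich theorem \cite{Frank}, an additive function $b$ fits between them, and this is the vector in \eqref{eq:kappa}.
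\end{remark}

\subsection{Degeneracy and expansion}
\label{sec:features}

The simplest plans add one vertex at a time. For an ordering $v_1,\dots,v_k$ of $V$ write $V_i=\{v_1,\dots,v_i\}$, and set
\begin{align}
\kseq=\min_{\text{orderings}}\ \max_{0\le i\le k}\ \big[\Delta(V_i)-\Delta^*(V_i)\big]\,.
\end{align}

\begin{proposition}\label{prop:seq}
Let $\alpha\,d(H)\le1$. For every integer $j\ge1$,
\[
\kappa-1\le\kseq\le j\max(\kappa,1)+2^{-j}k\,.
\]
In particular, when $k\to\infty$, we have $\kappa=\Omega(k)$ if and only if $\kseq=\Omega(k)$.
\end{proposition}

Thus one can tell whether size $n^{\Omega(k)}$ is necessary by looking at orderings only. In dense graphs this leads to the degeneracy.

\begin{corollary}\label{cor:dense}
Fix $q,\eps\in(0,1)$ and put $m=\log n/\log(1/q)$. Let $k=O(\log n)$ and $d(H)\le(1-\eps)m$.
\begin{enumerate}[(a)]
\item If the degeneracy of $H$ is at most $(1+o(1))m$, then for every $\delta>0$ there are constant-depth circuits of size $n^{\delta\log n}$ that find $H$ in $G(n,q)$ with probability $1-o(1)$.
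\item If the degeneracy of $H$ is at least $(1+\eps)m$, then there is $c>0$ such that shallow circuits of size $n^{c\log n}$ find $H$ in $G(n,q)$ with probability at most $n^{-c\log n}$.
\end{enumerate}
\end{corollary}

The degeneracy lies between $d(H)$ and $2d(H)$, and equals $2d(H)$ for regular graphs. The factor of two in Karp's problem is therefore shared, in this model, by all regular motifs of logarithmic size. For motifs of bounded degree, the expansion of small sets matters.

\begin{corollary}\label{cor:regular}
Fix $r\ge3$ and $\alpha\in(0,1)$, and let $q=n^{-\alpha}$. Let $H$ be a uniformly random $r$-regular graph on $k$ vertices, where $k\to\infty$ and $k=n^{o(1)}$. There is $c>0$ such that the following hold with probability $1-o(1)$ over $H$, for circuits that may depend on $H$.
\begin{enumerate}[(a)]
\item If $\alpha\le 1/(r-1)$, then for every $\delta>0$ there are constant-depth circuits of size $n^{\delta k}$ that find $H$ in $G(n,q)$ with probability $1-o(1)$.
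\item If $1/(r-1)<\alpha<2/r$, then $G(n,q)$ contains $H$ with probability $1-o(1)$, but shallow circuits of size $n^{ck}$ find it with probability at most $n^{-ck}$.
\item If $2/r<\alpha<1$, then $\|\prob_1-\prob_0\|_{\rm TV}\to1$, but shallow circuits of size $n^{ck}$ distinguish the two laws with advantage $o(1)$.
\end{enumerate}
\end{corollary}

Powers of cycles behave differently, although they have the same maximum density and top eigenvalue as a random regular graph of the same degree. This example and others are worked out in Appendix \ref{app:examples}.

\section{The case of a detectable motif}
\label{sec:detect}

Above the statistical threshold, a test may look for any subgraph of $H$ that is rare under $\prob_0$. The cheapest one to find need not be the densest. For $\eta\in(-1,1)$ put
\[
\Delta_\eta(U)=\Delta(U)+\eta|U|\,,\qquad \Delta_\eta(J)=\Delta(J)+\eta|V(J)|\,,
\]
and define the \emph{detection exponent}
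\begin{align}
\tau_\eta=\min_{U\neq\emptyset:\ \Delta_\eta(U)\le0}\ \ \min_{\cT\text{ a plan for }U}\ \max_{J\in\cT}\ \Delta_\eta(J)\,.
\end{align}
It is finite exactly when $\alpha\,d(H)\ge1+\eta$. The parameter $\eta$ amounts to a small change of density, since $\tau_\eta(H,\alpha)=(1+\eta)\,\tau_0\big(H,\alpha/(1+\eta)\big)$.

\begin{theorem}\label{thm:detect}
Fix $\eps,\delta\in(0,1)$. Let $k=n^{o(1)}$, and let $q=q_n\in(0,1)$ be arbitrary.
\begin{enumerate}[(a)]
\item Every test $T$ computed by shallow circuits of size at most $n^{\tau_{-\eps}}$ satisfies
\[
\prob_1(T(G)=1)-\prob_0(T(G)=1)\to0\,.
\]
\item If $\alpha\,d(H)\ge1+\eps$, there is a test whose two error probabilities tend to zero, computed by circuits of size at most $n^{(1+\delta)\tau_\eps+C}$ and of depth bounded in terms of $\eps$ and $\delta$.
\end{enumerate}
\end{theorem}

There is no error term proportional to $k$ here. The theorem therefore remains informative when $H$ is much larger than the subgraph that the test uses.

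\appendix

\section{Examples: The search exponent}
\label{app:examples}

In the first three examples $\alpha=1/m$ for an integer $m\ge2$. For instance, $q=1/2$ and $n=2^m$. Since $b(V(J))\le b(V)\le\Delta(V)$ for $b\in\cB$, we can bound $\kappa$ from below by finding in every plan a join with large $\Delta(J)-\Delta(V)$.

\begin{example}
Let $H=K_k$ with $m\le k\le 2m$. A set of $i$ vertices has $\Delta=f(i)=i-\binom i2/m$. This function is concave and is largest at $i=m$, so $\kseq=f(m)-f(k)$. In any plan, take a join $J=(A,B)$ with the smallest support of size at least $m$, and call this size $m+s$. Both parts have fewer than $m$ vertices, so $A\setminus B$ and $B\setminus A$ have more than $s$ each. Hence $\Delta(J)\ge f(m+s)+s^2/m\ge f(m)$, and
\[
\kappa=\frac{(k-m)^2}{2m}+O(1)\,.
\]
\end{example}

\begin{example}
Let $H=K_{s,t}$ with $s,t\ge m$ and $1/s+1/t\ge1/m$. A set with $i$ left and $j$ right vertices has $\Delta=m-(i-m)(j-m)/m$. In any plan, take a join $J=(A,B)$ with the smallest support having $i\ge m$ or $j\ge m$, say $i\ge m$. If $j\le m$, then $\Delta(J)\ge\Delta(V(J))\ge m$. If $j>m$, then more than $i-m$ left vertices of the support lie outside $A$, and more than $j-m$ right vertices lie outside $B$. The edges between them are not counted in $e(J)$, so again $\Delta(J)\ge m$.

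Conversely, list $m$ left vertices, then the right side, and then the rest. Each prefix $U$ has $\Delta(U)\le m$. Since $\Delta$ is affine in each of $i$ and $j$, checking the four extreme supersets gives $\Delta^*(U)=\min(\Delta(U),\Delta(V))$. Therefore
\[
\kappa=\frac{(s-m)(t-m)}{m}+O(1)\,.
\]
\end{example}

\begin{example}\label{ex:claw}
In the two examples above, a single join is the obstruction. One might guess that in general the exponent is $\min_\cT\max_{J}[\Delta(J)-\Delta^*(V(J))]$, which is what \eqref{eq:kappa} becomes if $b$ may depend on $J$. This is false.

Take $q=1/2$ and $n=2^m$ with $m$ even. Let $H$ consist of two disjoint cliques $X,Y$ of size $m$ and an independent set $I$ of size $m/2$, together with all edges between $I$ and $X\cup Y$. A set with $x,y,i$ vertices in $X,Y,I$ has
\[
\Delta=f(x)+i\Big(1-\frac xm\Big)+y\Big(1-\frac{y-1}{2m}-\frac im\Big)\,.
\]
The last two terms are nonnegative, and $f$ increases up to $m$. So if we list $X$ and then $I$, each prefix satisfies $\Delta=\Delta^*$. The same holds for $Y$ followed by $I$. Build $X\cup I$ and $Y\cup I$ one vertex at a time in these orders, and join them. The last join has $\Delta(J)=\Delta(V)$. Hence $\Delta(J)-\Delta^*(V(J))\le1$ throughout this plan.

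On the other hand, the same set spans at most $(m/2+i)(x+y)$ edges, which gives $d(H)\le4m/5$. The minimum degree of $H$ is $3m/2-1$. By Corollary \ref{cor:dense}, finding $H$ takes size $n^{\Omega(\log n)}$. Each half of $H$ can be found greedily, but the two halves must agree on $I$.
\end{example}

\begin{example}
Let $r$ be even and let $H$ be the $(r/2)$-th power of a $k$-cycle, with $k>r$. This graph is $r$-regular. Let $\alpha\le2/r$ and list the vertices along the cycle. All but the last $r/2$ have at most $r/2$ earlier neighbors. Inequality \eqref{eq:back} below gives $\kseq\le r/2$. So $\kappa$ is bounded for all $\alpha\le 2/r$, in contrast with Corollary \ref{cor:regular}(b). In particular, the maximum density and the top eigenvalue do not determine $\kappa$.
\end{example}

\section{Proofs: Lower bounds}

We begin with two preliminary lemmas. The first is the greedy algorithm of Edmonds \cite{Edmonds}.

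\begin{lemma}\label{lem:greedy}
Let $\alpha\,d(H)\le1$. For every chain of subsets of $V$ there is $b\in\cB$ with $b(U)=\Delta^*(U)$ for all $U$ in the chain.
\end{lemma}
\begin{proof}
The function $\Delta^*$ is nondecreasing and $\Delta^*(\emptyset)=0$. It is submodular, as one sees by applying the submodularity of $\Delta$ to two minimizing supersets. Order $V$ so that every set in the chain is a prefix, and put $b_{v_i}=\Delta^*(V_i)-\Delta^*(V_{i-1})\ge0$. Then $b(V_i)=\Delta^*(V_i)$. For any $U$, submodularity gives
\[
b(U)\le\sum_{i:\,v_i\in U}\big[\Delta^*(U\cap V_i)-\Delta^*(U\cap V_{i-1})\big]=\Delta^*(U)\le\Delta(U)\,.\qedhere
\]
\end{proof}

The second uses the following standard consequence of the switching lemma \cite{Hastad,LMN}. There is an absolute constant $C_0$ with this property. Let $f:\{0,1\}^n\to\{0,1\}$ be computed in depth $D$ with at most $2^t$ wires, where $t\ge1$ is an integer. Leave each variable free with probability $p=(C_0t)^{-(D+1)}$, and fix the others uniformly at random. Then, with probability at least $1-2^{-t}$, the restricted function has a decision tree of depth at most $t$.

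For $I\subseteq[n]$ let
\[
\partial_If(x)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}f(x\oplus\one_{I'})\,.
\]
This is the coefficient of $\prod_{i\in I}y_i$ in the real multilinear expansion of $y\mapsto f(x\oplus y)$. For disjoint $I_1,I_2$, the definition gives
\begin{align}\label{eq:split}
\partial_{I_1\cup I_2}f(x)\ne0\quad\Longrightarrow\quad\partial_{I_2}f(x\oplus\one_{I'})\ne0\ \text{ for some } I'\subseteq I_1\,.
\end{align}

\begin{lemma}\label{lem:few}
Let $f,D,t,p$ be as above and put $L=3t/p$. For all but a fraction $n^k2^{-t}$ of the points $x$, and for every $m\le k$, at most $L^m$ sets $I$ of size $m$ have $\partial_If(x)\ne0$.
\end{lemma}
\begin{proof}
Let $a_m(t)$ be the largest number of monomials of degree $m$ in a function with a decision tree of depth $t$. If the root queries $y_i$, the function is $f_0+y_i(f_1-f_0)$, where $f_0,f_1$ have depth at most $t-1$ and do not involve $y_i$. So $a_m(t)\le a_m(t-1)+2a_{m-1}(t-1)$, and by induction $a_m(t)\le2^m\binom tm\le(2t)^m$.

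Generate the restriction by choosing $x$ uniformly and then a random set of free variables. By Markov's inequality, for all but a fraction $n^k2^{-t}$ of the points $x$, the conditional probability that the depth exceeds $t$ is at most $n^{-k}$. Fix such an $x$, and let $N_m$ be the number of sets in the statement. Count the expected number of them that consist of free variables. For $1\le m\le k$ this gives $p^mN_m\le(2t)^m+n^mn^{-k}\le(3t)^m$. The case $m=0$ is trivial.
\end{proof}

\subsection{Planting the motif one vertex at a time}
\label{app:coupling}

In this subsection we fix a shallow sequence of circuits of size $n^{O(k)}$. They may read a vector $x\in\{0,1\}^n$ of \emph{tags} in addition to the graph.

Replace each gate of large fan-in by a chain of binary gates. This yields a list of functions of $(G,x)$, called \emph{nodes}. Each node is an input, a constant, the negation of an earlier node, or the AND or OR of two earlier nodes. The number $S_1$ of nodes is at most a constant times the size. Each node is an original gate with some of its inputs removed, so it is computed within the original size and depth.

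Let $\Gamma$ be a random graph on $[n]\times\{0,1\}$ with edge probability $q$. For $x\in\{0,1\}^n$, let $\Gamma[x]$ be the graph on $[n]$ in which $i,j$ are adjacent when $(i,x_i),(j,x_j)$ are adjacent in $\Gamma$. For a node $g$ put $g_\Gamma(x)=g(\Gamma[x],x)$. For fixed $\Gamma$, each edge of $\Gamma[x]$ depends on two bits of $x$. So $g_\Gamma$ is computed with $n^{O(k)}$ wires, and the depth increases by $O(1)$.

Let $\xi\in\{0,1\}^n$ be uniform and independent of $\Gamma$. Call $(\Gamma,\xi)$ \emph{tame} if, for every node $g$, every $x$ within Hamming distance $k$ of $\xi$ and every $m\le k$, at most $L^m$ sets $I$ of size $m$ have $\partial_Ig_\Gamma(x)\ne0$. Apply Lemma \ref{lem:few} with $t$ a large constant multiple of $k\log n$, and take a union bound over $g$ and $x\oplus\xi$. Since the circuits are shallow, we obtain
\begin{align}\label{eq:tame}
\prob\big((\Gamma,\xi)\text{ is not tame}\big)\le n^{-10k}\,,\qquad L=(k\log n)^{O(D)}=n^{o(1)}\,.
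\end{align}

Call the vertices $(i,1-\xi_i)$ \emph{spare}, and let $\Gamma'$ be the graph on $[n]$ that they induce. Let $W$ consist of $\xi$ and the status in $\Gamma$ of all pairs that do not consist of two spare vertices. Then $\Gamma'\sim G(n,q)$ is independent of $W$, and $(W,\Gamma')$ determines $(\Gamma,\xi)$.

We now define a probability measure $\sP$ under which the following variables are independent:
\begin{itemize}
\item $W$, distributed as above;
\item for each $v\in V$, a uniform label $\varphi(v)\in[n]$;
\item for each pair $uv$ of vertices of $V$, a bit $K_{uv}$, equal to $1$ if $uv$ is an edge of $H$ and Bernoulli$(q)$ otherwise.
\end{itemize}
The measure $\sQ$ is the same, except that all $K_{uv}$ are Bernoulli$(q)$. For $U\subseteq V$ let
\[
Z_U=\big(W,\ (\varphi(v))_{v\in U},\ (K_{uv})_{u,v\in U}\big)\,.
\]

Suppose that $\varphi$ is injective on $U$, and put $\xi^U=\xi\oplus\one_{\varphi(U)}$. The variable $W$ determines all pairs of $\Gamma[\xi^U]$ except those inside $\varphi(U)$. Let $G^U$ be the graph obtained by giving each such pair $\varphi(u)\varphi(v)$ the status $K_{uv}$. Then $(G^U,\xi^U)$ is a function of $Z_U$. Under $\sP$, conditionally on any injective $\varphi$, the graph $G^\emptyset$ is $G(n,q)$, and $G^V$ is $G(n,q)$ with $H$ planted at $\varphi$.

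We say that $M\subseteq V$ is a \emph{monomial} of a node $g$ if $\varphi$ is injective on $M$ and
\[
\hat g(M)=\sum_{U\subseteq M}(-1)^{|M\setminus U|}\,g(G^U,\xi^U)\ne0\,.
\]
This event is determined by $Z_M$. We will use the following observation twice.
\begin{itemize}
\item[$(\ast)$] For a fixed injective map $\varphi:M\to[n]$, the bits $K_{uv}=\Gamma'_{\varphi(u)\varphi(v)}$, $u,v\in M$, have together with $W$ the law prescribed by $\sQ$. For this choice of $K$ we have $\hat g(M)=\partial_{\varphi(M)}g_\Gamma(\xi)$.
\end{itemize}
A join $J=(A,B)$ is \emph{realized} if $\varphi$ is injective on $V(J)$ and some binary node has arguments $g,g'$ such that $A$ is a monomial of $g$ and $B$ is a monomial of $g'$. This event is determined by $Z_{V(J)}$.

\begin{lemma}\label{lem:realized}
Put $\Lambda=4kL=n^{o(1)}$. For every join $J$, node $g$ and nonempty $M\subseteq V$,
\[
\sP(J\text{ is realized})\le S_1\Lambda^{|V(J)|}n^{-\Delta(J)}\,,\qquad
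\sP(M\text{ is a monomial of }g)\le\Lambda^{|M|}n^{-\Delta(M)}\,.
\]
\end{lemma}
\begin{proof}
Let $J=(A,B)$ and $m=|V(J)|$. The first event involves $K_{uv}$ only for pairs inside $A$ or inside $B$. Its probability under $\sP$ is therefore at most $q^{-e(J)}$ times its probability under $\sQ$. By $(\ast)$, the latter is $n^{-m}$ times the expected number of injective maps $\varphi:V(J)\to[n]$ such that
\[
\partial_{\varphi(A)}g_\Gamma(\xi)\ne0\quad\text{and}\quad\partial_{\varphi(B)}g'_\Gamma(\xi)\ne0
\]
for the arguments $g,g'$ of some binary node.

Suppose that $(\Gamma,\xi)$ is tame, and fix the binary node. There are at most $(kL)^{|A|}$ choices for $\varphi$ on $A$. For each of them, \eqref{eq:split} leaves at most $2^{|A\cap B|}(kL)^{|B\setminus A|}$ choices on $B\setminus A$. By \eqref{eq:tame}, the expected number of maps is at most $S_1(2kL)^m+n^{m-10k}\le S_1\Lambda^m$. This proves the first bound. The second is proved in the same way, with one set and one node.
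\end{proof}

\begin{lemma}\label{lem:plan}
Suppose that $\varphi$ is injective and that $M\ne\emptyset$ is a monomial of some node. Then there is a plan for $M$ in which every join with $|V(J)|\ge3$ is realized.
\end{lemma}
\begin{proof}
A singleton needs no join, and a set of two vertices is the support of the join of its singletons. Let $|M|\ge3$, and take the first node that has $M$ as a monomial. An input, as a function of $U$, depends on at most two of the indicators $\one\{v\in U\}$. Negation does not create nonempty monomials. So this node is $gg'$ or $g+g'-gg'$, where $M$ is a monomial of neither $g$ nor $g'$. Its coefficient at $M$ is
\[
\pm\sum_{A\cup B=M}\hat g(A)\,\hat g'(B)\,.
\]
A nonzero term has $A,B\ne M$, so it gives a realized join with support $M$. Both parts are again monomials of nodes. Choose one such join for every monomial of size at least three, and collect the joins reached by descending from $M$.
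\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\pi=\prob_0(\cA\text{ finds }H)$. Since $\kappa\le k$, we may assume that $S\le n^k$ and $\pi\ge n^{-k}$. All error terms $o(k)$ below are uniform over the subsets and joins involved.

We first enlarge the circuit. If $\cA(G)=\psi$, the \emph{extended output} consists of the bits of $\psi$ and the tags $x_{\psi(v)}$, $v\in V$. An invalid label is given the tag $0$. The extended output has $\ell=O(k\log n)$ bits. For every set of at most $k$ of these bits or their negations, add a gate that computes their conjunction, and call it a \emph{final node}. There are at most $(2\ell+1)^k=n^{o(k)}$ final nodes. We apply Section \ref{app:coupling} to the enlarged circuit, for which $S_1\le Sn^{o(k)}$.

Let $\cE$ be the event that $\varphi$ is injective and $\cA(G^V)=\varphi$. Planting at $\varphi$ is the same as conditioning $G(n,q)$ to contain the corresponding copy. Hence
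\begin{align}\label{eq:E}
\sP(\cE)=\sum_{\psi\text{ injective}}n^{-k}q^{-e(V)}\,\prob_0\big(\cA(G)=\psi,\ \psi(H)\subseteq G\big)=\pi\,n^{-\Delta(V)}\,.
\end{align}

\medskip\noindent\emph{Step 1: on $\cE$, the set $V$ is a monomial of a final node.}
Let $w(U)\in\{0,1\}^\ell$ be the extended output on input $(G^U,\xi^U)$. For $U\ne V$ we have $w(U)\ne w(V)$. Indeed, if the labels agree, then the tags differ at every $v\notin U$. Define
\[
\mu(w)=\sum_{U:\,w(U)=w}(-1)^{|V\setminus U|}\,.
\]
The support of $\mu$ contains $w(V)$ and has at most $2^k$ elements. Start from this support. As long as two or more elements remain, choose a coordinate on which they are not all equal, and keep those with the less frequent value. After at most $k$ steps a single element $w_0$ remains. The conjunction $g$ of the chosen conditions is a final node, and $\hat g(V)=\mu(w_0)\ne0$.

\medskip\noindent\emph{Step 2: reduction to a short list of joins.}
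By Step 1 and Lemma \ref{lem:plan}, each outcome in $\cE$ has a plan $\cT$ for $V$ whose joins with $|V(J)|\ge3$ are realized. There are too many plans for a union bound, so we sparsify as in \cite{LY}. By \eqref{eq:kappa} and the minimax theorem, there is a distribution $\nu$ on $\cT$ with
\[
\E_{J\sim\nu}\big[\Delta(J)-b(V(J))\big]\ge\kappa\qquad\text{for all }b\in\cB\,.
\]
Let $s=\lceil\sqrt{\log n}\,\rceil$ and draw $J_1,\dots,J_s$ independently from $\nu$. Since $\cB\subseteq[0,1]^V$, for every $b\in\cB$ the average of $\Delta(J_i)-b(V(J_i))$ is at least
\[
\kappa+\Big(\frac1s\sum_{i}\Delta(J_i)-\E_\nu\Delta(J)\Big)-\sum_{v\in V}\Big|\frac1s\sum_i\one\{v\in V(J_i)\}-\nu\big(v\in V(J)\big)\Big|\,.
\]
This expression does not involve $b$, and its expectation is at least $\kappa-k/\sqrt s$. So some list of joins from $\cT$ satisfies
\begin{align}\label{eq:list}
\frac1s\sum_{i=1}^s\big[\Delta(J_i)-b(V(J_i))\big]\ge\kappa-\frac{k}{\sqrt s}\qquad\text{for all }b\in\cB\,.
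\end{align}
There are at most $4^{ks}=n^{o(k)}$ lists of $s$ joins. We can therefore fix one list satisfying \eqref{eq:list} for which the event
\[
\cF=\cE\cap\{\text{every $J_i$ with $|V(J_i)|\ge3$ is realized}\}
\]
has probability
\begin{align}\label{eq:F}
\sP(\cF)\ge\pi\,n^{-\Delta(V)-o(k)}\ge n^{-3k}\,.
\end{align}

\medskip\noindent\emph{Step 3: a supermodular function.}
Let $h(U)$ be the relative entropy, in base $n$, of the law of $Z_U$ under $\sP(\,\cdot\mid\cF)$ with respect to its law under $\sP$. It is nonnegative and nondecreasing in $U$. We claim that
\begin{align}\label{eq:super}
h(A)+h(B)\le h(A\cap B)+h(A\cup B)\,.
\end{align}
The measure $\sP$ is a product over the coordinates $W$, $\varphi(v)$ and $K_{uv}$. The relative entropy of a set of coordinates is therefore a sum of one term per coordinate, minus their joint entropy under $\sP(\,\cdot\mid\cF)$. Since entropy is submodular, it is a supermodular function of the set of coordinates. The coordinates common to $Z_A$ and $Z_B$ are exactly those of $Z_{A\cap B}$, and all coordinates of $Z_A$ and $Z_B$ occur in $Z_{A\cup B}$. Together with monotonicity, this proves \eqref{eq:super}.

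A law concentrated on an event of probability $\theta$ has relative entropy at least $\log_n(1/\theta)$. So Lemma \ref{lem:realized} gives
\begin{align}\label{eq:hlow}
h(V(J_i))\ge\Delta(J_i)-\log_nS-o(k)
\end{align}
when $|V(J_i)|\ge3$. When $|V(J_i)|=2$ the same bound holds, because $\Delta(J_i)=2\le\log_nS$.

\medskip\noindent\emph{Step 4: an upper bound on $h$.}
We claim that, for every $U\subseteq V$,
\begin{align}\label{eq:hup}
h(U)\le\Delta^*(U)+\log_n(1/\pi)+o(k)\,.
\end{align}
By monotonicity it is enough to prove this with $\Delta$ in place of $\Delta^*$. Let $\rho(z)=\sP(\cF\mid Z_U=z)$. The density that defines $h(U)$ is $\rho/\sP(\cF)$, so Jensen's inequality gives
\begin{align}\label{eq:jensen}
h(U)\le\log_n\frac{\E_\sP[\rho(Z_U)\mid\cF]}{\sP(\cF)}\,.
\end{align}
Fix a value $z$ for which $\varphi$ is injective on $U$. By Step 1,
\[
\rho(z)\le q^{-(e(V)-e(U))}\;\sQ\big(V\text{ is a monomial of a final node}\mid Z_U=z\big)\,.
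\]
Condition $(W,\Gamma')$ on the value of $W$ given by $z$, and on $\Gamma'_{\varphi(u)\varphi(v)}=K_{uv}$ for all $u,v\in U$. Let $\beta(z)$ be the conditional probability that $(\Gamma,\xi)$ is not tame. By $(\ast)$, the $\sQ$-probability above is $n^{-|V\setminus U|}$ times the conditional expectation of the number of injective extensions of $\varphi$ to $V$ such that $\partial_{\varphi(V)}g_\Gamma(\xi)\ne0$ for some final node $g$. If $(\Gamma,\xi)$ is tame, \eqref{eq:split} bounds this number by $(2\ell+1)^k2^k(kL)^k=n^{o(k)}$. The size $S$ does not appear, because only final nodes are involved. Since $q^{-e(V)}\le n^k$, we get
\[
\rho(z)\le n^{\Delta(U)-\Delta(V)+o(k)}+n^k\beta(z)\,.
\]
If $\varphi$ is not injective on $U$, then $\rho(z)=0$ and we put $\beta(z)=0$.

By $(\ast)$ and \eqref{eq:tame}, $\E_\sQ\beta(Z_U)\le n^{-10k}$, and hence $\E_\sP\beta(Z_U)\le n^{-9k}$. By \eqref{eq:F},
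\[
\E_\sP\big[n^k\beta(Z_U)\mid\cF\big]\le n^{-5k}\le n^{\Delta(U)-\Delta(V)}\,.
\]
So the numerator in \eqref{eq:jensen} is at most $n^{\Delta(U)-\Delta(V)+o(k)}$. Dividing by the first bound in \eqref{eq:F} proves the claim.

\medskip\noindent\emph{Step 5: uncrossing.}
Start from the sets $V(J_1),\dots,V(J_s)$. As long as two of them are incomparable, replace them by their union and their intersection. The sum of the squared sizes increases strictly, so the process ends with a chain $U_1,\dots,U_s$. The number of sets that contain a given vertex never changes, and by \eqref{eq:super} the sum of the values of $h$ never decreases.

Take $b\in\cB$ from Lemma \ref{lem:greedy} for this chain. Then $\sum_i\Delta^*(U_i)=\sum_ib(U_i)=\sum_ib(V(J_i))$. By \eqref{eq:hlow} and \eqref{eq:hup},
\begin{align*}
\frac1s\sum_i\Delta(J_i)-\log_nS-o(k)&\le\frac1s\sum_ih(V(J_i))\le\frac1s\sum_ih(U_i)\\
&\le\frac1s\sum_ib(V(J_i))+\log_n(1/\pi)+o(k)\,.
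\end{align*}
Comparing with \eqref{eq:list} gives $\kappa\le\log_n(S/\pi)+o(k)$, which is the theorem.\qed

\subsection{Proof of Theorem \ref{thm:detect}(a)}

If $\tau_{-\eps}=\infty$, then $\alpha\,d(H)<1-\eps$ and Remark \ref{rem:tv} applies. Otherwise $\tau_{-\eps}\le k$. Apply Section \ref{app:coupling} to the circuit that computes $T$, so that $S_1=O(n^{\tau_{-\eps}})$. Since every circuit has size at least $n^2$, we have $\tau_{-\eps}\ge2$.

Call a join \emph{costly} if $\Delta_{-\eps}(J)\ge\tau_{-\eps}$. A join of two singletons is not costly. At most $(3k)^m$ joins have a support of size $m$. By Lemma \ref{lem:realized}, some costly join is realized with probability at most
\[
O(1)\sum_{m\ge1}\big(3k\Lambda n^{-\eps}\big)^m=o(1)\,.
\]
By the same lemma, the output node has a monomial $U$ with $\Delta_{-\eps}(U)>0$ with probability at most $\sum_{m\ge1}(k\Lambda n^{-\eps})^m=o(1)$. The map $\varphi$ fails to be injective with probability at most $k^2/n$.

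Suppose that none of these three events occurs. A nonempty monomial $U$ of the output would have $\Delta_{-\eps}(U)\le0$, and Lemma \ref{lem:plan} would give a plan for $U$ with no costly join. This contradicts the definition of $\tau_{-\eps}$. So the output has no nonempty monomial, and $T(G^V)=T(G^\emptyset)$. Given that $\varphi$ is injective, these two graphs have laws $\prob_1$ and $\prob_0$.\qed

\section{Proofs: Circuit constructions}

Let $U\subseteq V$ have size $u$, and let $X_v\subseteq[n]$, $v\in U$, be disjoint sets of candidates. For $M\subseteq U$, let $\Tab(M)$ be the set of $\psi\in\prod_{v\in M}X_v$ that send the edges of $H[M]$ to edges of $G$. For a join $J=(A,B)$, let $\Tab(J)$ be the set of maps on $V(J)$ whose restrictions lie in $\Tab(A)$ and $\Tab(B)$. Thus $\Tab(V(J))\subseteq\Tab(J)$ and
\begin{align}\label{eq:tab}
\E_0|\Tab(J)|=q^{e(J)}\prod_{v\in V(J)}|X_v|\,.
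\end{align}

\begin{lemma}\label{lem:eval}
Fix an integer $R\ge1$. Let $\cT$ be a plan for $U$ and let $N\ge1$. There is a random circuit of size at most $Nn^{C(1+u/R)}$, with depth bounded in terms of $R$, such that for every $G$ the following hold with probability at least $1-2^{-n/3}$.
\begin{enumerate}[(i)]
\item The circuit raises a flag, or outputs an element of $\Tab(U)$, or correctly reports that $\Tab(U)$ is empty.
\item If $|\Tab(J)|\le N$ for all $J\in\cT$, it does not raise the flag.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\sigma=\lceil u/R\rceil$, and let $\Theta$ be the least power of two with $\Theta\ge n^\sigma$. We may assume that $N\le n^u\le\Theta^R$. A \emph{record} is a map from a subset of $U$ to $[n]$, and takes at most $n$ bits. An \emph{array} is a list of slots, each empty or holding a record, all with the same domain. It represents the set of its records, and repetitions are allowed. Every array below has length at most $N\Theta^4$.

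Three operations act slot by slot, in constant depth and with $\Theta^{O(1)}$ wires per slot. We can restrict records to a smaller domain. We can delete records that send an edge of $H$ to a non-edge of $G$. We can extend records to at most $\sigma$ further vertices in all ways allowed by the sets $X_v$, which multiplies the length by at most $\Theta$. Two further operations use random routing, in the spirit of \cite{Valiant}.

\smallskip\noindent\emph{Routing.}
Let $s\le R+5$ be least with $\Theta^s\ge2N\Theta^4$, and index up to $\Theta^s$ slots by $[\Theta]^s$. Cut each record into $R$ pieces of at most $\sigma$ labels. Look up each piece in its own table of independent uniform values, and add the results bitwise modulo two. This gives hash values $(y_0,\dots,y_s)\in[\Theta]^{s+1}$ that are uniform and pairwise independent for distinct records.

The record in slot $(i_1,\dots,i_s)$ is sent through the cells
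\[
(y_0,\dots,y_j,i_{j+1},\dots,i_s)\,,\qquad j=0,\dots,s\,,
\]
with one layer of cells for each $j$. A cell has at most $\Theta$ predecessors and $\Theta$ successors, and keeps the first record sent to it. A slot is \emph{served} if every cell on its path holds its record. This can fail only if, for some $j\ge1$, a different record starts in one of the $\Theta^j$ slots that end in $(i_{j+1},\dots,i_s)$ and has the same $y_0,\dots,y_j$. So a nonempty slot is served with probability at least $1-s/\Theta$. Each slot can learn whether it is served by passing a bit backward through cells that hold equal records. The network has depth $O(R)$ and $N\Theta^{O(1)}$ wires. We always run $\Theta$ independent copies of it in parallel.

\smallskip\noindent\emph{Lookup.}
Given two arrays with the same domain, we mark the slots of the first whose record occurs in the second. Route the two arrays together. Records from the second array carry a mark. Marks are passed forward and then backward, always between cells that hold equal records. No slot is marked wrongly. Two slots with equal records are both served in a given copy of the network with probability at least $1/2$. In that case the mark is delivered, since their paths end in the same cell. So the lookup is correct except with probability $\Theta^s2^{-\Theta}\le2^{-n/2}$.

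\smallskip\noindent\emph{Compaction.}
Let $m\le s$ be least with $\Theta^m\ge N\Theta$. After routing an array, add layers that drop $y_s,y_{s-1},\dots,y_m$ from the address, one at a time. Concatenate the last layers of the $\Theta$ copies to obtain an array of length at most $N\Theta^3$. Raise the flag if some nonempty slot is served, along its extended path, in none of the copies. If the flag is not raised, the new array represents the same set as the old one. If this set has at most $N$ elements, a slot is served in a given copy with probability at least $1-s/\Theta-N/\Theta^m\ge1/2$. The flag is then raised with probability at most $2^{-n/2}$.

\smallskip\noindent\emph{Joins.}
Let $J=(A,B)$, and suppose that we have arrays for $\Tab(A)$ and $\Tab(B)$ of length at most $N\Theta^3$. Let $A\cap B\subseteq M\subseteq A\cup B$. A record on $M$ extends to an element of $\Tab(J)$ exactly when its restrictions to $M\cap A$ and $M\cap B$ extend to elements of $\Tab(A)$ and $\Tab(B)$. Two lookups test this condition for all slots of an array at once. Start with $\Tab(A)$ restricted to $M=A\cap B$, and delete the records that fail the test. Then repeatedly extend $M$ by up to $\sigma$ vertices, delete the records that fail, and compact. Each set being compacted is a projection of $\Tab(J)$. After at most $R$ rounds we have $\Tab(J)$.

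\smallskip\noindent\emph{The plan.}
We compute $\Tab(M)$ recursively, where $M$ is a singleton or a support in $\cT$. If $|M|\le\sigma$, list all records and check the edges. Otherwise descend from $M$ in the plan for as long as the current join has a part with more than $|M|-\sigma$ vertices. We stop at a join $J$ with $|M\setminus V(J)|<\sigma$ whose two parts have at most $|M|-\sigma$ vertices. Compute their tables recursively, and then $\Tab(J)$. Extend to $M$, check the edges, and compact.

The recursion has depth at most $R$, so the number of operations is bounded in terms of $R$. Each uses fresh randomness. Under the hypothesis of (ii), every set that is compacted has at most $N$ elements. Finally, a tree of fan-in $\Theta$ selects the first nonempty slot of the array for $U$. The total size is $N\Theta^{O(1)}\le Nn^{C(1+u/R)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

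Let $b$ and $\cT$ attain the minimum in \eqref{eq:kappa}. Put $\gamma=\delta\eps/2$ and $b'_v=(1-\delta)b_v+\gamma$. Since $\Delta(U)\ge\eps|U|$,
\[
\Delta(U)-b'(U)\ge\delta\Delta(U)-\gamma|U|\ge\gamma|U|\qquad\text{for all }U\subseteq V\,.
\]
In particular $\gamma\le 1-b'_v\le1-\gamma$. Choose disjoint sets $X_v\subseteq[n]$ with $|X_v|=\lceil n^{1-b'_v}\rceil$, which is possible because $k=n^{o(1)}$. Group the pairs of maps in $\prod_vX_v$ according to the set $U$ on which they agree. This gives
\[
\frac{{\rm Var}_0|\Tab(V)|}{(\E_0|\Tab(V)|)^2}\le\sum_{U\ne\emptyset}\frac{q^{-e(U)}}{\prod_{v\in U}|X_v|}\le(1+n^{-\gamma})^k-1\to0\,.
\]
So $\Tab(V)$ is nonempty with probability $1-o(1)$. Its elements are injective, since the sets $X_v$ are disjoint.

By \eqref{eq:tab}, $\E_0|\Tab(J)|\le2^kn^{\kappa+\delta k}$ for each of the at most $2^k$ joins in $\cT$. By Markov's inequality, all these tables have at most $N=n^{\kappa+2\delta k}$ elements, except with probability $4^kn^{-\delta k}=o(1)$. Apply Lemma \ref{lem:eval} with $R=\lceil1/\delta\rceil$, and fix the randomness of the circuit so as to maximize its success probability. The size is at most $n^{\kappa+(C+2)\delta k+C}$. Replacing $\delta$ by $\delta/(C+2)$ completes the proof.\qed

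\subsection{Proof of Theorem \ref{thm:detect}(b)}

Take a set and a plan that attain $\tau_\eps$. The plan contains a join of two singletons, so $\tau_\eps\ge2$. Let $U$ be a smallest support in the plan with $\Delta_{\eps/2}(U)\le0$, and let $\cT$ consist of the joins of the plan that are supported inside $U$. Each part $A$ of the join with support $U$ has $\Delta_{\eps/2}(A)>0$ and $\Delta_\eps(A)\le\tau_\eps$. Subtracting gives $|A|\le2\tau_\eps/\eps$. With $u=|U|$, we therefore have
\[
u\le4\tau_\eps/\eps\,,\qquad\Delta(U)\le-\eps u/2\,,\qquad\Delta(J)\le\tau_\eps\ \text{ for }J\in\cT\,.
\]

We use color coding \cite{AYZ}. Draw $P=\lceil u^u\log n\rceil=n^{o(u)}$ independent uniform colorings $[n]\to U$. For each of them, apply Lemma \ref{lem:eval} to the color classes, with $N=n^{\tau_\eps+u/R}$ and a constant $R$ chosen below. Output $1$ if some run raises the flag or finds an element of $\Tab(U)$.

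Under $\prob_1$, with probability at least $1-1/n$, some coloring gives the color $v$ to the planted image of $v$ for every $v\in U$. In that run $\Tab(U)\ne\emptyset$, so by (i) the test outputs $1$ with probability $1-o(1)$. Under $\prob_0$, by \eqref{eq:tab} and Markov's inequality, it outputs $1$ with probability at most
\[
P\big(n^{-\eps u/2}+2^un^{-u/R}+2^{-n/3}\big)=o(1)\,.
\]
The size is $O(PNn^{C(1+u/R)})$. This is at most $n^{(1+\delta)\tau_\eps+C}$ if $R$ is a large enough multiple of $1/(\eps\delta)$. It remains to fix the random choices so as to minimize the sum of the two errors.\qed

\section{Proofs: Degeneracy and expansion}

\subsection{Proof of Proposition \ref{prop:seq}}

Take an ordering that attains $\kseq$, the plan with joins $J_i=(V_i,\{v_{i+1}\})$ for $1\le i<k$, and the vector $b$ that Lemma \ref{lem:greedy} gives for the prefixes. Then
\[
\Delta(J_i)-b(V(J_i))=\Delta(V_i)+1-\Delta^*(V_{i+1})\le\Delta(V_i)+1-\Delta^*(V_i)\le\kseq+1\,.
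\]

For the other inequality, let $b$ and $\cT$ attain $\kappa$, and put $F(U)=\Delta(U)-b(U)$. This function is nonnegative and submodular, so $F(A\cup B)\le F(A)+F(B)$. It is at most $1$ on singletons and at most $\kappa$ on the supports in $\cT$. Since $b(U)\le\Delta^*(U)$, we also have $\Delta(U)-\Delta^*(U)\le F(U)$.

We order $V$ by a recursive procedure. A call $(M,Y)$ lists the vertices of $M\setminus Y$, where $Y$ is the set already listed. The initial call is $(V,\emptyset)$. If $M$ is a singleton, its vertex is listed unless it lies in $Y$. Otherwise let $A,B$ be the parts of the join with support $M$, named so that $|A\setminus Y|\ge|B\setminus Y|$. We call $(A,Y)$ first and $(B,Y\cup A)$ second. The second call lists at most half of the vertices of $M\setminus Y$.

Fix $i<k$ and follow the nested calls that lead to the listing of $v_{i+1}$. Stop on entering the $j$-th second call, or at the innermost call if there are fewer than $j$ second calls. At this call $(M,Y)$, the set $Y\subseteq V_i$ is a union of at most $j$ singletons or supports. In the first case $|V_i\setminus Y|\le|M\setminus Y|\le2^{-j}k$, and in the second case $V_i=Y$. Hence $F(V_i)\le j\max(\kappa,1)+2^{-j}k$. The prefix $V_k=V$ contributes $0$ to $\kseq$.

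For the last assertion, if $\kseq\ge\gamma k$, choose a constant $j$ with $2^{-j}\le\gamma/2$.\qed

\subsection{Proofs of Corollaries \ref{cor:dense} and \ref{cor:regular}}

For an ordering of $V$, let $\deg^-(v)$ be the number of earlier neighbors of $v$. If $U\supseteq V_i$, every edge inside $U$ but not inside $V_i$ has its later endpoint in $U\setminus V_i$. So $\Delta(U)-\Delta(V_i)\ge\sum_{v\in U\setminus V_i}(1-\alpha\deg^-(v))$, and
\begin{align}\label{eq:back}
\kseq\le\sum_{v\in V}\max\big(\alpha\deg^-(v)-1,\,0\big)\,.
\end{align}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
Here $\alpha=1/m$. In case (a), \eqref{eq:back} gives $\kseq=o(\log n)$, and we apply Proposition \ref{prop:seq} and Theorem \ref{thm:upper}.

In case (b), let $H[X]$ have minimum degree at least $(1+\eps)m$, and put $s=\lfloor\eps m\rfloor$. Every ordering has a prefix $V_i$ that omits exactly $s$ vertices of $X$. At least $s(1+\eps)m-s^2/2$ edges of $H[X]$ meet these vertices. Therefore
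\[
\Delta(V_i)-\Delta(V_i\cup X)\ge\eps s-\frac{s^2}{2m}=\frac{\eps^2m}{2}-O(1)\,.
\]
Since $m<k=O(m)$, we have $\kseq=\Omega(k)$, and so $\kappa=\Omega(\log n)$. Theorem \ref{thm:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
We have $d(H)=r/2$. We use two standard facts about random $r$-regular graphs with $r\ge3$, for which see \cite{HLW}. With probability $1-o(1)$ the graph is connected. For every $\gamma>0$ there is $c_0>0$ such that, with probability $1-o(1)$,
\begin{align}\label{eq:sse}
e(Y)\le(1+\gamma)|Y|\qquad\text{whenever }|Y|\le c_0k\,.
\end{align}

(a) Order the vertices by decreasing distance from a fixed root. Every vertex other than the root has a later neighbor, and hence at most $r-1$ earlier ones. By \eqref{eq:back}, $\kseq\le1$. So $\kappa\le2$, and Theorem \ref{thm:upper} applies.

(b) Copies exist by Theorem \ref{thm:upper}. Choose $\gamma$ with $\theta=\alpha(r-1-\gamma)-1>0$. In any ordering, let $Y$ consist of the last $\lfloor c_0k\rfloor$ vertices. By \eqref{eq:sse},
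\[
\Delta(V\setminus Y)-\Delta(V)=\alpha\big(r|Y|-e(Y)\big)-|Y|\ge\theta|Y|\,.
\]
Thus $\kseq=\Omega(k)$, and we apply Proposition \ref{prop:seq} and Theorem \ref{thm:lower}.

(c) The expected number of copies of $H$ under $\prob_0$ is at most $n^{k(1-\alpha r/2)}\to0$, so the total variation distance tends to $1$. Choose $\eps,\gamma>0$ with $\theta=1-\eps-\alpha(1+\gamma)>0$. By \eqref{eq:sse}, $\Delta_{-\eps}(Y)\ge\theta|Y|$ when $|Y|\le c_0k$. So a nonempty $U$ with $\Delta_{-\eps}(U)\le0$ has more than $c_0k$ vertices. In any plan for $U$, descend repeatedly to the larger part. We reach a join $J$ with $c_0k/2<|V(J)|\le c_0k$, and for this join $\Delta_{-\eps}(J)\ge\Delta_{-\eps}(V(J))\ge\theta c_0k/2$. Hence $\tau_{-\eps}\ge\theta c_0k/2$, and Theorem \ref{thm:detect}(a) applies.
\end{proof}

\end{document}
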